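# The Bit Cost of Black-Box Compression-based Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression-based gradient descent (C-GD) recovers a signal by calling a compression code as a black box, from measurements taken without knowledge of that code. We study how many bits such a sensor must record. Consider codes with $r$ bits and distortion $\delta\to0$ in the unit ball of $\mathbb R^n$, where $\log(n/\delta)\ll r\ll n$. With exhaustive search, $O(r)$ bits suffice. We prove that a scheme that works for all such codes with high probability and makes $2^{o(r)}$ calls needs $(2-o(1))\,r\ln(1/\delta)$ bits, even if its sensor is nonlinear. Hence C-GD with rounded Gaussian measurements is optimal up to a constant factor. With $2^{(\theta+o(1))r}$ calls, $0\le\theta<1$, the constant $2$ becomes $2\mu$, where $\mu\le 1$ solves $\mu\ln(e/\mu)=1-\theta$. This whole curve is attained if the code's likelihood encoder may be called. With only a nearest-codeword encoder and $2^{o(r)}$ calls, the optimal constant lies between $2$ and $4$.

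## I. Introduction

Compression-based compressed sensing (CS) separates the acquisition of a signal from the knowledge of its structure. The sensor takes generic measurements, and the structure is supplied later by a compression code. Jalali and Maleki [3] showed that an exhaustive search over the codebook recovers the signal. Beygi, Jalali, Maleki and Mitra [1], [2] replaced this search with the C-GD iteration
$$\mathbf x^{k+1}=g\big(f\big(\mathbf x^k+\eta A^T(\mathbf y-A\mathbf x^k)\big)\big),$$
where $(f,g)$ are the encoder and decoder. For an $r$-bit code with distortion $\delta$, C-GD uses $O(r)$ Gaussian measurements.

Rounding these measurements to accuracy $\delta$ produces on the order of $r\log(1/\delta)$ bits. The acquired data is therefore larger than the compressed file by an unbounded factor. Ignorance of the code does not explain this loss. Boufounos [4] constructed a model-independent quantizer whose error decays exponentially in the number of bits, but he left efficient reconstruction open. In [2, Remark 5], the authors ask whether a related factor $\log(1/\delta)$, in the number of measurements, is the price of efficiency.

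This raises the following question: can a better sensor bring the acquired data down to the size of the compressed file, while recovery still makes few calls to the code? We show that it cannot, if the scheme must work for every code. The sensor may be any randomized function of the signal, and the recovery algorithm may compute without limit between calls. Table I summarizes the results.

TABLE I: Bits for error $O(\delta)$ with probability $1-o(1)$, for all $r$-bit codes, when $\delta\to0$ and $\log(n/\delta)\ll r\ll n$.

| Recovery method | Calls | Bits |
|---|---|---|
| Exhaustive search | $2^r+2$ | $O(r)$ |
| Best possible, likelihood encoder | $2^{(\theta+o(1))r}$ | $(2\mu(\theta)+o(1))\,r\ln(1/\delta)$ |
| Best possible, nearest-codeword encoder | $2^{o(r)}$ | between $2-o(1)$ and $4+o(1)$ times $r\ln(1/\delta)$ |
| C-GD | $O(\log(1/\delta))$ | $O(r\log(1/\delta))$ |

The rate inefficiency of particular quantizers is well known; see the survey [5]. Baraniuk et al. [6] obtain exponential error decay efficiently, but their quantizer uses the signal model. Earlier negative results for black-box priors concern a specific algorithm with approximate projections [7], or the harder task of posterior sampling [8]. We know of no earlier lower bound for arbitrary sensors in our setting beyond the counting bound of about $r$ bits.

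Adding up information over geometric scales follows Do Ba et al. [9]. In their problem, robustness to an unknown tail makes each scale necessary for every decoder. In ours, the signal is an exact codeword and $O(r)$ bits determine it to the required accuracy, so the cost of each scale must be extracted from the algorithm's calls. Our upper bounds borrow Poisson matching [10], progressive transmission of Gaussian observations [11], the likelihood identity behind Duncan's theorem [12], sequential decoding [13], and $Q$-aggregation [14].

Section II defines the model, Section III states the results, and Section IV contains the proofs.

## II. Code-Oblivious Acquisition

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^n$. A *rate-$r$ code* has $N\le2^r$ codewords $\mathbf c_i=g(i)\in\mathcal B$. As in [2], $r$ is the total number of bits; it is written $nr$ in [1]. Put $R=r\ln2$. Information is measured in nats.

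The encoder $f(\mathbf u)$ returns the smallest index of a codeword nearest to $\mathbf u\in\mathbb R^n$. This is the assumption under which C-GD is analyzed [2, Assumption 1]. For $\beta\ge0$, the *likelihood encoder* [15] returns a fresh random index with
$$P(f_\beta(\mathbf u)=i)\ \propto\ \exp(-\beta\|\mathbf u-\mathbf c_i\|^2/2).$$
A *call* is one evaluation of $g$, $f$ or $f_\beta$, at any argument and any $\beta$.

A *$(B,T)$-scheme* consists of a sensor and a recovery algorithm that share randomness $\omega$. The sensor records $M=S(\mathbf x,\omega)\in\{0,1\}^B$. It may depend on $n$, $r$ and $\delta$, but not on the code, and it receives no feedback. The algorithm receives $(M,\omega)$, makes at most $T$ adaptive calls, and outputs $\hat{\mathbf x}$.

A scheme *attains error $\Delta$* if $\|\hat{\mathbf x}-\mathbf x\|\le\Delta$ with probability $1-o(1)$, uniformly over all rate-$r$ codes and all $\mathbf x\in\mathcal B$ within $\delta$ of a codeword. We write $\tilde{\mathbf x}=g(f(\mathbf x))$. All limits are as $n\to\infty$.

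## III. Main Results

We start with two benchmarks, which follow from standard ideas [2], [4].

**Proposition 1.** *Let $r\to\infty$ and $0<\delta\le1/2$.*

*(i) Rounded Gaussian measurements and C-GD attain error $16\delta$ with $B=O(r\log(1/\delta))$ and $T=O(\log(1/\delta))$.*

*(ii) Some scheme attains error $2\delta$ with $B=O(r)$ and $T=2^r+2$.*

For $0\le\theta<1$, define
$$\mu(\theta)=\sup_{\lambda>1}\frac{1-\theta-1/\lambda}{\ln\lambda}.\tag{1}$$
For $0<\mu\le1$, the minimum of $1/\lambda+\mu\ln\lambda$ over $\lambda\ge1$ is $\mu\ln(e/\mu)$. So $\mu(\theta)$ is the root in $(0,1]$ of $\mu\ln(e/\mu)=1-\theta$. For example, $\mu(0)=1$ and $\mu(1/2)\approx0.187$.

**Theorem 1.** *Fix $\theta\in[0,1)$ and $p\in(0,1]$. Let $\ln n=o(r)$, $r=o(n)$, $\Delta\to0$ and $T\le2^{(\theta+o(1))r}$. Suppose that a $(B,T)$-scheme recovers each codeword of each rate-$r$ code to within $\Delta$, with probability at least $p-o(1)$. Then*
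$$B\ge\big(2p\,\mu(\theta)-o(1)\big)\,r\ln(1/\Delta).$$

Note that even $2^{0.99r}$ calls do not remove the logarithmic factor. Proposition 1(i) is therefore optimal in order, and Proposition 1(ii) shows that the obstruction is the number of calls. The next theorem shows that the constant is exact.

**Theorem 2.** *Fix $\theta\in[0,1)$. Let $\delta\to0$ and $\ln(1/\delta)=o(r)$. Some scheme that uses the likelihood encoder attains error $2\delta$ with*
$$B\le\big(2\mu(\theta)+o(1)\big)\,r\ln(1/\delta),\qquad T\le2^{(\theta+o(1))r}.$$
*For $\theta=0$, $T$ is polynomial in $r$ and $1/\delta$.*

**Theorem 3.** *Let $\delta\to0$ and $\ln(1/\delta)=o(r)$. Some scheme that calls only $f$ and $g$ attains error $2\delta$ with $B\le(4+o(1))\,r\ln(1/\delta)$ and $T$ polynomial in $r$ and $1/\delta$.*

Theorems 2 and 3 bound the number of calls. They make no claim about other computation.

In practice a code is available at every rate. Say that a family of codes has *dimension at most $\alpha$* on $\mathcal Q\subset\mathcal B$ if, for every $r$, its rate-$r$ code has supremum distortion at most $2^{-r/\alpha}$ on $\mathcal Q$.

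**Corollary 1.** *Let $\Delta\to0$, $\ln n=o(\alpha)$ and $\alpha\ln(1/\Delta)=o(n)$. Consider a scheme that makes $2^{o(\alpha)}$ calls to the members of a family. Suppose that, for every $\mathcal Q$ and every family of dimension at most $\alpha$ on $\mathcal Q$, it recovers each $\mathbf x\in\mathcal Q$ to within $\Delta$ with probability $1-o(1)$. Then*
$$B\ge(1-o(1))\,\alpha\log_2(1/\Delta)\ln(1/\Delta).$$

Proposition 1(i) matches this order. In this regime the best error with few calls is thus $\exp(-\Theta(\sqrt{B/\alpha}))$, while exhaustive search achieves $\exp(-\Omega(B/\alpha))$.

As an example, take the parameters of the $k$-sparse code in [1], namely $\delta=1/n$ and $r\asymp k\log n$, with $k\to\infty$ and $k\log n=o(n)$. The compressed file has $O(k\log n)$ bits. A sensor that serves all codes with these parameters, with polynomially many calls, needs $\Theta(k\log^2n)$ bits.

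## IV. Proofs

### A. The cost of one scale

The hard code is a random cloud of codewords around a center that the sensor does not know. To find the signal in this cloud, the algorithm must make a call that points toward it from the center. We show that such a call also reveals the leading part of the displacement. The leading parts at different scales are independent, so their costs add.

Fix $\lambda>1$, and let $\rho=\sqrt{1-1/\lambda}$, $0<v\le1/4$ and $N=2^r$. Draw independently $Z\sim\mathcal N(0,(\frac14-v)I_n/n)$, standard Gaussian vectors $G',G'',G_1,\dots,G_N$, and a uniform index $i_*\in\{1,\dots,N\}$. Set $G=\rho G'+\sqrt{1-\rho^2}\,G''$ and
$$X=Z+\sqrt{v/n}\,G,\qquad Z'=Z+\rho\sqrt{v/n}\,G',\qquad \mathbf c_i=Z+\sqrt{v/n}\,G_i.$$
The *null code* has codewords $\mathbf c_i$. The *planted code* is obtained by replacing $\mathbf c_{i_*}$ with $X$.

Recall that $P(\chi_n^2>4n)\le e^{-n/2}$. If $r=o(n)$, then with probability $1-o(1)$ the points $Z$, $X$ and all $\mathbf c_i$ lie in $\mathcal B$ and within $2\sqrt v$ of $Z$. Outside $\mathcal B$, extend the scheme arbitrarily, keeping the limits $B$ and $T$. Let $M=S(X,\omega)$.

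**Lemma 1.** *Let $r,T,\theta,p$ be as in Theorem 1. Suppose that an algorithm is given $(M,\omega,Z,v)$, makes at most $T$ calls to the planted code, and outputs a point within $\sqrt v/4$ of $X$ with probability at least $p-o(1)$. Then*
$$I(M;Z'\mid Z,\omega)\ge p(1-\theta-1/\lambda)R-o(R).$$

The lemma holds for arbitrary sequences $v$ and $r$ that meet its hypotheses. Its error term is therefore uniform over the scales used below.

*Proof.* We may assume $1-\theta-1/\lambda>0$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$.

*Step 1: The null run.* Run the algorithm on the same $M$, but with the null code. Let $H$ collect $Z$, $\omega$, $G_1,\dots,G_N$, and the randomness of the algorithm and the encoder in this run. Then $H$ is independent of $(G',G'',i_*)$, and the run is a function of $(M,H)$. In particular, the run is independent of $i_*$. So it submits or receives the index $i_*$ with probability at most $T/N=o(1)$.

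Let $\mathbf u_0$ be its output, and let $\mathbf u_1,\dots,\mathbf u_T$ be its encoder arguments, padded with $Z$ if there are fewer than $T$. Write
$$\mathbf u_k=Z+\sqrt{v/n}\,s_k\mathbf e_k,\qquad s_k\ge0,\quad\|\mathbf e_k\|=1,$$
with a fixed choice of $\mathbf e_k$ if $s_k=0$. Define
$$t_*=\lfloor\sqrt{2R}\rfloor,\qquad t_k=\min\{t_*,\lfloor\langle G,\mathbf e_k\rangle_+\rfloor\},\qquad F=\sum_{k=0}^Te^{t_k^2/2}.$$

Let $P_k$ and $P_k'$ be the laws of the answer to the $k$th encoder call under the null and planted codes. The codes differ only at $i_*$. Hence, for both $f$ and $f_\beta$,
$$P_k'(i)\ge(1-P_k'(i_*))P_k(i)\qquad(i\ne i_*).$$
Construct the planted run as follows. While the two runs agree, copy the null answer $i$ with probability $\min\{1,P_k'(i)/P_k(i)\}$, using a fresh coin. Otherwise draw the answer from the normalized measure $(P_k'-P_k)_+$ and continue independently. This gives the planted run its correct law. Conditionally on $(H,G,i_*)$, if the null run avoids $i_*$, then the runs differ with probability at most $\sum_kP_k'(i_*)$.

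*Step 2: Success forces $F$ to be large.* We use the relative Vapnik–Chervonenkis inequality [16, Theorem 5.1]. For a class of VC dimension $d$ and the empirical measure $\gamma_N$ of $N$ samples, with probability at least $1-1/n$ every set $D$ in the class satisfies
$$\gamma(D)-\gamma_N(D)\le2\sqrt{\gamma(D)\,\frac{d\ln(2N+1)+\ln(4n)}N}.$$
Open balls have $d=n+1$. So for large $n$, with this probability, every open ball $D$ with $N\gamma(D)\ge n^3$ contains at least $N\gamma(D)/2$ of the $G_i$.

Apply this to $D_k=\{\mathbf w:\|\mathbf w-s_k\mathbf e_k\|<\|G-s_k\mathbf e_k\|\}$. If $D_k$ contains $\nu$ of the $G_i$, then at least $\nu-1$ planted codewords are strictly closer to $\mathbf u_k$ than $X$ is. For either encoder, it follows that
$$P_k'(i_*)\le\frac1{\max\{1,\nu\}}\le\frac{n^3}{N\gamma(D_k)}.\tag{2}$$

With probability $1-o(1)$ we have $\|G\|^2\ge n-\sqrt nR^{1/4}$. Assume this, and suppose that $t_k<t_*$. Then $\langle G,\mathbf e_k\rangle<t_k+1$. Put $a=(\sqrt nR^{1/4}+(t_*+1)^2)/(n-1)$, and let $\mathbf w_\perp$ be the part of $\mathbf w$ orthogonal to $\mathbf e_k$. Consider any $\mathbf w$ with
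$$t_k+1\le\langle\mathbf w,\mathbf e_k\rangle\le t_k+2,\qquad\|\mathbf w_\perp\|^2<(1-a)(n-1).$$
It has a smaller norm than $G$ and a larger inner product with $\mathbf e_k$, so it lies in $D_k$.

These two conditions are independent under $\gamma$. The first has probability at least $e^{-t_k^2/2-O(\sqrt R)}$. The second has probability at least $1/2$ under $\mathcal N(0,(1-a)I_{n-1})$. For $a\le1/2$, the relative entropy of that law from the standard Gaussian is at most $na^2/2$. By data processing, the second condition has $\gamma$-probability at least $\frac14e^{-na^2}$. Moreover, $na^2=O(\sqrt R+R^2/n)=o(R)$.

Combining these estimates with (2), we find a deterministic $\xi=o(R)$ such that
$$P_k'(i_*)\le e^{t_k^2/2-R+\xi}.\tag{3}$$
Enlarge $\xi$ so that $t_*^2/2\ge R-\xi$. Then (3) also holds when $t_k=t_*$.

If $\|\mathbf u_0-X\|\le\sqrt v/4$, then $\|s_0\mathbf e_0-G\|\le\sqrt n/4$. This gives $\langle G,\mathbf e_0\rangle\ge\|G\|-\sqrt n/2\ge t_*$, and so $F\ge e^{R-\xi}$.

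Let $\mathcal E=\{F\ge e^{R-\xi}/R\}$. Outside $\mathcal E$ and the exceptional events above, the null run fails. There, by (3), the planted run differs from it with probability at most $1/R$. Therefore
$$P(\mathcal E)\ge p-o(1).\tag{4}$$

*Step 3: Large $F$ carries information about $G'$.* Given $(M,H)$, the function
$$\Lambda(\mathbf w)=\frac12+\frac1{2(T+1)(t_*+1)}\sum_{k=0}^T\sum_{t=0}^{t_*}\exp\Big(\rho t\langle\mathbf w,\mathbf e_k\rangle-\frac{\rho^2t^2}2\Big)$$
is a probability density with respect to $\gamma$. Given $H$, the law of $G'$ is $\gamma$. Nonnegativity of relative entropy thus yields $I(M;G'\mid H)\ge E\ln\Lambda(G')$.

The centered vector $G'-\rho G$ is independent of $(G,H)$, and hence of $(G,H,M)$. Since $\ln\Lambda$ is convex, Jensen's inequality gives $E\ln\Lambda(G')\ge E\ln\Lambda(\rho G)$. In $\Lambda(\rho G)$, the exponent of the term $(k,t_k)$ is at least
$$\rho^2t_k^2/2\ \ge\ t_k^2/2-R/\lambda.$$
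On $\mathcal E$ we therefore have $\ln\Lambda(\rho G)\ge(1-\theta-1/\lambda)R-o(R)$. Everywhere, $\ln\Lambda\ge-\ln2$. By (4),
$$I(M;G'\mid H)\ge p(1-\theta-1/\lambda)R-o(R).$$
The parts of $H$ other than $(Z,\omega)$ are independent of $(Z,\omega,G',M)$. So the left side equals $I(M;Z'\mid Z,\omega)$. ∎

### B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $v_j=\lambda^{-j}/4$. Let $J$ be the number of $j\ge0$ with $v_j\ge16\Delta^2$, so that
$$J=(2+o(1))\ln(1/\Delta)/\ln\lambda.$$
Construct $0=Z_0,Z_1,\dots,Z_J,X$ with independent Gaussian increments such that $X-Z_j\sim\mathcal N(0,v_jI_n/n)$. For each $j<J$, the triple $(Z_j,Z_{j+1},X)$ has the law of $(Z,Z',X)$ at scale $v_j$. The scheme meets the hypothesis of Lemma 1 at that scale, because $\Delta\le\sqrt{v_j}/4$.

The sensor does not depend on the code, so the message $M=S(X,\omega)$ is the same at every scale. Given $\omega$, the chain $Z_j\to Z_{j+1}\to M$ is Markov. Hence
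$$B\ln2\ge I(M;Z_J\mid\omega)=\sum_{j<J}I(M;Z_{j+1}\mid Z_j,\omega)\ge J\big(p(1-\theta-1/\lambda)-o(1)\big)R.$$
This holds for every fixed $\lambda>1$, and (1) completes the proof. ∎

*Proof of Corollary 1.* At each scale $v_j\le1/16$ with $j<J$, use the planted code of rate $r_j=\lfloor\alpha\log_2(1/(2\sqrt{v_j}))\rfloor$, and let $\mathcal Q$ be its codebook. Form a family that uses this code at rates $r\ge r_j$, and the single codeword $Z_j$ at lower rates. With probability $1-o(1)$, all of $\mathcal Q$ is within $2\sqrt{v_j}$ of $Z_j$, so the family has dimension at most $\alpha$.

Calls at the lower rates can be simulated from $Z_j$. Lemma 1 therefore applies with $\theta=0$ and $p=1$. Since $r_j\ln2=\frac12\alpha j\ln\lambda+O(1)$, the same chain rule gives
$$B\ln2\ge\big(1-1/\lambda-o(1)\big)\frac{\alpha J^2\ln\lambda}4=\Big(\frac{1-1/\lambda}{\ln\lambda}-o(1)\Big)\alpha\ln^2(1/\Delta).$$
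Now let $\lambda\downarrow1$. ∎

### C. Sending a Gaussian observation

Fix a precision $\eta>0$, and let $\varphi_{\mathbf z}$ be the density of $\mathcal N(\mathbf z,I_n/\eta)$. Take a Poisson process of points $(\mathbf y,\tau)$ in $\mathbb R^n\times[0,\infty)$ with Lebesgue intensity. Let $\operatorname{rank}_{\mathbf z}(\mathbf y)$ be the position of $\mathbf y$ when the points are sorted by increasing $\tau/\varphi_{\mathbf z}(\mathbf y)$.

The sensor *selects* the point $Y$ with $\operatorname{rank}_{\mathbf x}(Y)=1$. By [10, Definition 1 and Lemma 3], $Y\sim\mathcal N(\mathbf x,I_n/\eta)$, and for each fixed $\mathbf z$,
$$E[\operatorname{rank}_{\mathbf z}(Y)\mid Y]\le1+\varphi_{\mathbf x}(Y)/\varphi_{\mathbf z}(Y).$$
The logarithm of this ratio is $\mathcal N(a,2a)$, where $a=\eta\|\mathbf x-\mathbf z\|^2/2$. It exceeds $a+2\sqrt{as}$ with probability at most $e^{-s}$. Take $s=2\ln R$ and apply Markov's inequality to the rank. For $0<\epsilon\le1$ and $R\ge2$, with probability at least $1-2/R^2$,
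$$\ln\operatorname{rank}_{\mathbf z}(Y)\le(1+\epsilon)\frac{\eta\|\mathbf x-\mathbf z\|^2}2+\frac{6\ln R}\epsilon.\tag{5}$$

**Lemma 2.** *Let $r\to\infty$, and let $\Gamma$ and $D\ge\delta$ be known in advance. Suppose the algorithm holds a list of at most $\Gamma$ points, one of which is within $D$ of $\mathbf x$. Then $\log_2\Gamma+O(rD^2/\delta^2)$ further bits, which do not depend on the list, and two calls attain error $2\delta$.*

*Proof.* Use a fresh shared Poisson process with $\eta=16R/\delta^2$, and put $E_0=17RD^2/\delta^2$. Give its points independent uniform labels of $\lceil\log_2(\Gamma Re^{E_0})\rceil$ bits. The sensor sends the label of $Y$.

For each list element $\mathbf z$, the algorithm examines the points with $\operatorname{rank}_{\mathbf z}\le e^{E_0}$. By (5) with $\epsilon=1$, these include $Y$ with probability $1-o(1)$. Another examined point has the same label with probability at most $1/R$. So the algorithm finds $Y$, and it outputs $\hat{\mathbf x}=g(f(Y))$.

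With probability at least $1-Ne^{-2R}$, every codeword satisfies $\langle Y-\mathbf x,\mathbf c-\tilde{\mathbf x}\rangle\le\frac\delta2\|\mathbf c-\tilde{\mathbf x}\|$. Expanding $\|Y-\hat{\mathbf x}\|^2\le\|Y-\tilde{\mathbf x}\|^2$ then gives
$$\|\hat{\mathbf x}-\mathbf x\|^2\le\delta^2+\delta(\|\hat{\mathbf x}-\mathbf x\|+\delta).$$
Hence $\|\hat{\mathbf x}-\mathbf x\|\le2\delta$. ∎

### D. Sequential decoding across scales

Assume $\delta\to0$ and $\ln(1/\delta)=o(r)$. Fix $0<\epsilon<1/4$, and set
$$L=\Big\lfloor\frac{2\ln(1/\delta)}{\ln(1+\epsilon)}\Big\rfloor,\qquad S_i=\epsilon R(1+\epsilon)^i,\qquad\eta_i=S_i-S_{i-1},\qquad t_i=S_i-S_0.$$
Then $L=o(R)$ and $\epsilon R/(2\delta^2)\le S_L\le\epsilon R/\delta^2$.

Take $L$ independent shared Poisson processes with precisions $\eta_1,\dots,\eta_L$. A *path* $\pi=(\mathbf y_1,\dots,\mathbf y_j)$ consists of one point from each of the first $j$ processes. Its prefix of length $i$ is $\pi_i$. The *true path* $(Y_1,\dots,Y_L)$ consists of the points selected by the sensor.

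An *estimator* assigns to each path a point $\mathbf z(\pi)$, with $\mathbf z(\emptyset)=0$. It uses only $\pi$, private randomness and calls to the code. For the analysis, we draw this randomness in advance for all paths. Along the true path, put
$$d_i=\min_{0\le k\le i}\|\mathbf z(Y_1,\dots,Y_k)-\mathbf x\|,\qquad a_i=\eta_id_{i-1}^2/2.$$
Note that $d_i\le d_0\le1$.

**Lemma 3.** *Let an estimator use $O(K)$ calls per path, and let $q_0,h_0=O(R)$ be nonnegative. Suppose that, with probability $1-o(1)$, we have $d_L^2=O(\delta^2/\epsilon)$ and*
$$\sum_{i=j}^ka_i\le q_0+(k-j+1)h_0\qquad(1\le j\le k\le L).\tag{6}$$
*Then some scheme attains error $2\delta$ with*
$$B\ln2\le(1+\epsilon)Lh_0+o(R\ln(1/\delta)),\qquad T=O\big(KRLe^{(1+\epsilon)q_0}\big).$$

*Proof.* Put $q=(1+\epsilon)q_0$ and $h=(1+\epsilon)h_0+6\epsilon^{-1}\ln R$. For a path of length $j\ge1$, define
$$\ell(\pi)=\min_{0\le k<j}\ln\operatorname{rank}_{\mathbf z(\pi_k)}(\mathbf y_j).$$
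Call a path *admissible* if $\sum_{i=j}^k\ell(\pi_i)\le q+(k-j+1)h$ for every interval $[j,k]$ of its indices. The estimates on the true path before step $i$ are independent of the $i$th Poisson process. So (5) and (6) show that the true path is admissible with probability $1-o(1)$.

Give all paths independent, shared, uniform labels of
$$b=\lceil\log_2(2Le^h(1+q+h))\rceil$$
bits. The sensor sends the labels of the $L$ nonempty prefixes of the true path. The algorithm grows paths from the empty one. A path *survives* if it is admissible and all its nonempty prefixes have the transmitted labels. Only survivors need their estimates computed.

For a fixed parent, the sum of $e^{-\ell}$ over its children with $\ell\le q+h$ is at most
$$L\sum_{1\le m\le e^{q+h}}1/m\le L(1+q+h).$$
Along $k$ consecutive steps of an admissible path, the product of the weights $e^{-\ell}$ is at least $e^{-q-kh}$. Hence any path has at most $e^{q+kh}(L(1+q+h))^k$ admissible descendants $k$ levels below it.

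Admissibility does not depend on the labels. An admissible path whose last $k$ prefixes lie off the true path therefore survives with probability $2^{-bk}$. So the expected number of false survivors at each depth is at most $\sum_{k\ge1}e^q2^{-k}=e^q$. By Markov's inequality, with probability $1-o(1)$ there are at most $\Gamma=2RLe^q$ survivors in total. The algorithm aborts if it finds more.

The estimates of the survivors include a point within $d_L$ of $\mathbf x$. Lemma 2 finishes the recovery with $O(R/\epsilon)$ more bits. In total, $B\ln2\le(1+\epsilon)Lh_0+O_\epsilon(L\ln R+R)$, as claimed. ∎

### E. Proof of Theorem 2

Given a path of length $j$, set $U_{t_i}=\sum_{k\le i}\eta_k\mathbf y_k$, and join these values by independent Brownian bridges. Let $K=\lceil R/\delta^2\rceil$. Define $\mathbf z(\pi)$ as the average of $K$ independent codewords $g(f_t(U_t/t))$, each with its own $t$ uniform on $(t_{j-1},t_j]$.

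On the true path, $U_t=t\mathbf x+W_t$ for a standard Brownian motion $W$. The call $f_t(U_t/t)$ picks an index with probability proportional to the corresponding term of
$$\Xi_t=\frac1N\sum_i\exp\Big(\langle W_t,\mathbf c_i-\mathbf x\rangle-\frac t2\|\mathbf c_i-\mathbf x\|^2\Big).$$
Let $\mathbf m_t$ be the mean codeword under these weights, and let $V=\int_0^{t_L}\|\mathbf m_t-\mathbf x\|^2dt$. Itô's formula gives
$$\ln\Xi_{t_L}=\int_0^{t_L}\langle\mathbf m_t-\mathbf x,dW_t\rangle-V/2.$$

Keep only the term of $\tilde{\mathbf x}$, and use $t_L\delta^2\le\epsilon R$. This shows that $\ln\Xi_{t_L}\ge-(1+\epsilon)R$ with probability $1-o(1)$. By the exponential martingale inequality, the stochastic integral exceeds $\epsilon V/2+\epsilon R$ with probability at most $e^{-\epsilon^2R}$. Hence $V/2\le(1+O(\epsilon))R$ with probability $1-o(1)$.

Given $U$, the $i$th estimate $\mathbf z_i$ on the true path has mean $\bar{\mathbf m}_i=\eta_i^{-1}\int_{t_{i-1}}^{t_i}\mathbf m_t\,dt$ and total variance at most $1/K$. Thus
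$$E\sum_i\eta_i\|\mathbf z_i-\bar{\mathbf m}_i\|^2\le S_L/K\le\epsilon.$$
By the inequalities of Markov, Jensen and Minkowski, with probability $1-o(1)$,
$$\sum_{i=1}^L\eta_id_i^2/2\le(1+O(\epsilon))R.$$

Consider the step function equal to $d_0^2/2$ on $[0,S_0]$ and to $d_{i-1}^2/2$ on $(S_{i-1},S_i]$. Since $S_1=O(\epsilon R)$ and $\eta_{i+1}=(1+\epsilon)\eta_i$, its integral is at most $R'=(1+C\epsilon)R$ for an absolute constant $C$. The function is nonincreasing, so its average over $(S_{j-1},S_k]$ is at most $R'/S_k$. With $\lambda=S_k/S_{j-1}=(1+\epsilon)^{k-j+1}$, definition (1) gives
$$\sum_{i=j}^ka_i\le(1-1/\lambda)R'\le\theta R'+\mu(\theta)R'\ln\lambda.$$
This is (6) with $q_0=\theta R'$ and $h_0=\mu(\theta)R'\ln(1+\epsilon)$. Also, $d_L^2\le2R'/S_L=O(\delta^2/\epsilon)$.

Lemma 3 now gives
$$B\le(2\mu(\theta)+O(\epsilon)+o(1))\,r\ln(1/\delta),\qquad T=O(r^3\delta^{-2})\,2^{(1+O(\epsilon))\theta r}.$$
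Letting $\epsilon\to0$ sufficiently slowly proves the theorem. ∎

### F. Proof of Theorem 3

Given a path of length $j$, let $\mathbf u=t_j^{-1}\sum_{k\le j}\eta_k\mathbf y_k$. Starting from $\mathbf z^0=g(f(\mathbf u))$, run $K=\lceil16/\delta^2\rceil$ steps of
$$\mathbf z^{k+1}=\mathbf z^k+\tfrac2{k+2}\big(g(f(2\mathbf u-\mathbf z^k))-\mathbf z^k\big),$$
and set $\mathbf z(\pi)=\mathbf z^K$.

For a probability vector $w$, write $\mathbf z_w=\sum_iw_i\mathbf c_i$. The $Q$-aggregation objective of [14] is
$$\Psi(w)=\|\mathbf u-\mathbf z_w\|^2+\sum_iw_i\|\mathbf u-\mathbf c_i\|^2.$$
Its $i$th partial derivative is $\|2\mathbf u-\mathbf z_w-\mathbf c_i\|^2$ plus a term independent of $i$. So the iteration is the Frank–Wolfe method for $\Psi$. Moreover,
$$\Psi(w')=\Psi(w)+\langle\nabla\Psi(w),w'-w\rangle+\|\mathbf z_{w'}-\mathbf z_w\|^2.\tag{7}$$

After $K$ steps, the Frank–Wolfe error is at most $2C_\Psi/(K+2)$, where $C_\Psi$ is the curvature constant [17, Theorem 1]. By (7), $C_\Psi\le8$. Let $w^*$ be a minimizer and $\mathbf z^*=\mathbf z_{w^*}$. At $w^*$ the linear term in (7) is nonnegative, so $\|\mathbf z^K-\mathbf z^*\|\le\delta$.

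Next apply (7) at $w^*$, with $w'$ the point mass at $\tilde{\mathbf x}$. Expanding the squares gives
$$2\|\mathbf z^*-\tilde{\mathbf x}\|^2\le\sum_iw_i^*\big(4\langle\mathbf u-\tilde{\mathbf x},\mathbf c_i-\tilde{\mathbf x}\rangle-\|\mathbf c_i-\tilde{\mathbf x}\|^2\big).\tag{8}$$
On the true path, $\mathbf u\sim\mathcal N(\mathbf x,I_n/t_j)$. Put $\tau_j=\delta+\sqrt{2(1+\epsilon)R/t_j}$. With probability at least $1-Le^{-\epsilon R}$, the inner product in (8) is at most $\tau_j\|\mathbf c_i-\tilde{\mathbf x}\|$ for all $i$ and $j$. The right side of (8) is then at most $4\tau_j^2$, so $d_j\le\sqrt2\,\tau_j+2\delta$. Since $t_j\delta^2\le\epsilon R$, we get $t_jd_j^2\le(4+O(\sqrt\epsilon))R$.

If $S_j>4R$, then $t_j\ge(1-\epsilon)S_j$. If $S_j\le4R$, we use $d_j\le1$. In both cases,
$$S_jd_j^2\le(4+O(\sqrt\epsilon))R\qquad(0\le j\le L).$$
Since $\eta_i=\epsilon S_{i-1}$, Lemma 3 applies with $q_0=0$ and $h_0=(2+O(\sqrt\epsilon))\epsilon R$. It gives $B\le(4+O(\sqrt\epsilon)+o(1))\,r\ln(1/\delta)$ and $T=O(r^2\delta^{-2})$. Let $\epsilon\to0$ sufficiently slowly. ∎

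### G. Proof of Proposition 1

For (i), let $A$ have $m=Cr$ rows and i.i.d. $\mathcal N(0,1)$ entries, where $C$ is a large constant. Obtain $\mathbf y$ by rounding $A\mathbf x$ to $\delta\mathbb Z^m$. With probability $1-o(1)$,
$$\|\mathbf y\|\le3\sqrt m,\qquad\|\mathbf y-A\tilde{\mathbf x}\|\le3\delta\sqrt m.$$
By a volume bound, the first inequality leaves $(O(1)/\delta)^m$ possible values of $\mathbf y$. This gives the bound on $B$.

Chi-square concentration, polarization and a union bound show that, with probability $1-o(1)$, all vectors $\mathbf v,\mathbf v'$ of the form $\mathbf c_i-\tilde{\mathbf x}$ satisfy
$$|\langle\mathbf v,\mathbf v'\rangle-\langle A\mathbf v,A\mathbf v'\rangle/m|\le\|\mathbf v\|\|\mathbf v'\|/4.$$
Run C-GD from $g(1)$ with step $1/m$, and put $\mathbf v^k=\mathbf x^k-\tilde{\mathbf x}$. The nearest-codeword property gives
$$\|\mathbf v^{k+1}\|^2\le2\Big\langle\mathbf v^k-\tfrac1mA^TA\mathbf v^k+\tfrac1mA^T(\mathbf y-A\tilde{\mathbf x}),\ \mathbf v^{k+1}\Big\rangle.$$
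Hence $\|\mathbf v^{k+1}\|\le\|\mathbf v^k\|/2+7\delta$. After $\lceil\log_2(2/\delta)\rceil$ steps, the error is at most $16\delta$.

For (ii), list the codebook and apply Lemma 2 with $\Gamma=2^r$ and $D=\delta$. ∎

## V. Conclusion

In the regime studied, a sensor that does not know the code must exceed the compressed file size by a factor of order $\log(1/\delta)$, unless recovery makes $2^{(1-o(1))r}$ calls. C-GD pays this price up to a constant. The tradeoff between bits and calls is exact for the likelihood encoder. For the nearest-codeword encoder with few calls, we leave the constant between $2$ and $4$. The lower bound uses random codes, so it does not restrict methods that exploit the internal structure of a particular codec.
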